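\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb,booktabs,array,natbib}
\usepackage[title]{appendix}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adj}{adj}

\title{Minimax Exponents without Smoothness in Irregular Correlated Random Coefficient Panels with Short-Memory Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the average partial effect (APE) and the time effects in a correlated random coefficient panel with as many periods as coefficients, $T=p$. The trimmed estimator of \citet{GP} has a rate approaching $n^{-1/3}$, and local polynomial methods improve on it by assuming that unknown conditional expectations are smooth. We show that short memory in the regressors can replace smoothness. Suppose that the $p-1$ nonconstant regressors are bounded and that, given the unit's latent type, they form a Markov chain of order $r\le p-3$ with bounded transition densities. Under strict exogeneity, second moments and a rank condition on the stayers, the minimax rate for both parameters is
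\[
n^{-\kappa/(2\kappa+1)},\qquad \kappa=p-1-r .
\]
The rate is exact for $r=0$ and holds up to a power of $\log n$ for $r\ge1$. For $r\ge p-2$, no estimator improves on $n^{-1/3}$. Each additional regressor is thus worth one derivative, and each lag of memory costs one. The conditional mean of the coefficients need not be continuous. The rate is attained by a reweighted trimmed mean, whose bias is small because averaging over hyperplanes smooths rough densities.
\end{abstract}

\section{Introduction}

This paper determines how accurately average effects can be estimated in the shortest correlated random coefficient panels when the regressors have limited memory. The model is
\begin{equation}\label{eq:intro}
Y_{it}=(1,z_{it}')(\beta_i+\delta_t)+\varepsilon_{it},\qquad t=1,\dots,T,
\end{equation}
where $z_{it}\in\R^{p-1}$, the coefficient vector $\beta_i\in\R^p$ may be correlated with the whole regressor history, and $\delta_t$ is a common drift. The main target is the APE $\beta_0=\E[\beta_i]$.

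Regular estimation in the manner of \citet{Ch} needs $T>p$. When $T=p$, each unit has a square regressor matrix $X_i$. \citet{GP} estimate the drift from \emph{stayers}, whose $X_i$ is nearly singular, and the APE by averaging individual estimates over the remaining \emph{movers}. Trimming a fraction $h$ of the sample leaves a bias of order $h$ and a variance of order $1/(nh)$. The resulting rate is at best $n^{-1/3}$.

\citet{SU} and \citet{CJR} reduce the bias with local polynomials in the determinant. In the latter paper, $m+1$ derivatives of several conditional expectations, including $\E[\beta_i\mid|\det X_i|=h]$, buy a rate approaching $n^{-(m+1)/(2m+3)}$ when the determinant has a positive, finite density at zero. This leaves open where such smoothness should come from. It restricts how unobserved coefficients vary across the units about which the data say least, and the primitive conditions of \citet{CJR} derive it from smoothness of the coefficient function and of the design density.

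We show that the same gain is available with no smoothness, as a consequence of the dynamics of the regressors. Give each unit a latent type, of arbitrary dimension, that includes $\beta_i$. Suppose that, given the type, the regressors are bounded and Markov of order $r$, with transition densities that are bounded but otherwise unknown and unit-specific. The case $r=0$ covers an arbitrary persistent component plus transitory shocks. The case $r=1$ covers heterogeneous nonlinear first-order autoregressions. Put $\kappa=p-1-r$, and maintain strict exogeneity, second moments and a rank condition on the stayers.

There are two main results. First, for $\kappa\ge2$ we construct a trimmed mean whose bias is of order $h^{\kappa}$, up to logarithms if $r\ge1$, and whose variance is still of order $1/(nh)$. It estimates the APE at the rate $n^{-\kappa/(2\kappa+1)}$, with the same proviso, and a companion estimator does so for the drift. Second, for every $\kappa\ge1$ no estimator does better, even with Gaussian errors and a known smooth regressor density.

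The exponent $1/3$ is therefore unavoidable only because of long memory, or because there is a single regressor. With $r$ fixed, the optimal exponent rises to $1/2$ as regressors are added. In a production function with three inputs and four periods, the specification used by \citet{CJR}, it is $3/7$ for $r=0$ and $2/5$ for $r=1$. Their rate formula reaches these values with three and two derivatives, respectively.

The reason is geometric. Let $k=p-1$. A unit is a stayer when its $k+1$ regressor values lie near a common hyperplane in $\R^k$. The probability of this event involves the regressor densities only through their integrals over hyperplanes. Such integrals are smoother than the densities, by $(k-1)/2$ derivatives in mean square, and two periods contribute this gain at once. Under memory of order $r$, the hyperplane must pass through $r$ conditioning points, and the gain per period falls to $(k-1-r)/2$. Adding the factor $h$ for the mass of stayers gives $h^{k-r}$. The work lies in making this argument cover degenerate histories, including those of rank below $p-1$.

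\textbf{Literature review.} The closest papers are \citet{GP}, \citet{SU} and \citet{CJR}; see Table~\ref{tab:lit}. Their assumptions and ours are not nested. They leave the dynamics of the regressors free, and the last two allow degenerate determinant densities. We restrict the dynamics and drop smoothness. \citet{PY} shrink the least precise individual estimates, and \citet{BP} study the distribution of the coefficients. Restrictions on the regressor process have been used for identification by \citet{AM} and \citet{AI}. Here the parameters are already identified, and the restriction changes the rate.

Several tools are borrowed. The $L^2$ smoothing of the Radon transform is classical \citep{Nat}, and its link with determinants appears in \citet{Dr}. The comparison of near-collinearity counts across scales by orthogonality goes back to \citet{Roth}; see \citet{GSW} and \citet{CPZ}. The argument for $r=0$ uses that mechanism. The recursion for $r\ge1$ resembles the velocity averaging of \citet{GLPS}. The weights rely on Cayley's identity \citep{CSS} and are related to the matrix wavelets of \citet{OOR}. The lower bound uses Fourier mixture representations as in \citet{Ba}. We are not aware of earlier versions of the bias bounds or of the rates.

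\begin{table}[ht]
\centering\small
\caption{Estimation of the APE when $T=p$}\label{tab:lit}
\begin{tabular}{@{}L{3.9cm}L{5.2cm}L{4.6cm}@{}}
\toprule
\textbf{Paper} & \textbf{Source of bias reduction} & \textbf{Convergence}\\
\midrule
\citet{GP} & Undersmoothing & Approaching $n^{-1/3}$\\[3pt]
\citet{SU} & Smooth conditional moments & Studentized normal limit\\[3pt]
\citet{CJR} & Conditional moments in $C^{m+1}$ & Approaching $n^{-(m+1)/(2m+3)}$ in the nondegenerate case\\[3pt]
\textbf{This paper} & Memory $r\le p-3$, bounded densities & $n^{-\kappa/(2\kappa+1)}$, minimax (up to logarithms if $r\ge1$)\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Organization.} Section~\ref{sec:model} describes the model and Section~\ref{sec:est} the estimator. Section~\ref{sec:theory} gives the upper bound, the lower bound and a normal approximation. Proofs are in the appendices.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\adj$ for the adjugate and $\E_n$ for the sample mean. The constant in $a\lesssim b$ depends only on $p$, $r$, the bound $L$ below and fixed auxiliary functions, and $a\asymp b$ means $a\lesssim b\lesssim a$. The \emph{spectrum} of a function is the support of its Fourier transform. The unit index is dropped when convenient.

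\section{Irregular Correlated Random Coefficient Panel Data Model}\label{sec:model}

\subsection{Setup and Irregularity}

Let $T=p=k+1$ and normalise $\delta_1=0$. Stacking \eqref{eq:intro} gives
\[
Y_i=X_i\beta_i+W_i\delta_0+\varepsilon_i,\qquad \delta_0=(\delta_2',\dots,\delta_T')',
\]
where $X_i$ has rows $(1,z_{it}')$ and $W_i\delta_0$ has entries $(1,z_{it}')\delta_t$. Put $d_i=\det X_i$, $X_i^*=\adj X_i$, $W_i^*=X_i^*W_i$ and $Y_i^*=X_i^*Y_i$. Then
\begin{equation}\label{eq:star}
Y_i^*-W_i^*\delta_0=d_i\beta_i+X_i^*\varepsilon_i .
\end{equation}
Near $d_i=0$ the coefficient drops out, which is how \citet{GP} identify $\delta_0$.

Let $\Delta$ be the $k\times T$ first-difference matrix, and let $Z_i$ be the $k\times k$ matrix with rows $(z_{i,t+1}-z_{it})'$. Then $d_i=\det Z_i$ and, when $d_i\neq0$,
\begin{equation}\label{eq:inverse}
X_i^{-1}y=\begin{pmatrix}y_1-z_{i1}'Z_i^{-1}\Delta y\\ Z_i^{-1}\Delta y\end{pmatrix},\qquad y\in\R^T .
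\end{equation}
We measure closeness to singularity by the smallest singular value $\sigma_i$ of $Z_i$. For bounded regressors, $\|X_i^{-1}\|\lesssim1/\sigma_i$ and $|d_i|\lesssim\sigma_i$.

\subsection{Regressors with Short Memory}

\begin{condition}\label{c:memory}
There is a latent type $\alpha_i$, with values in any measurable space, such that $\beta_i$ is a function of $\alpha_i$. We have $\|z_{it}\|\le L$, and given $\alpha_i=\alpha$ the history $(z_{i1},\dots,z_{iT})$ has a density
\[
\prod_{t=1}^T f_t(z_t\mid z_{t-r},\dots,z_{t-1},\alpha),\qquad f_t\le L .
\]
Arguments with index below one are omitted, and for $r=0$ the periods are conditionally independent.
\end{condition}

The conditional densities $f_t$ are measurable and bounded, and nothing more. They may vanish, jump, change over time and depend on $\beta_i$ in any way. In particular $\E[\beta_i\mid X_i]$ may be discontinuous. For $r=p-1$ the condition places no restriction on the form of serial dependence.

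\section{Estimation}\label{sec:est}

Fix an even integer $q\ge k$ and a bandwidth $h\in(0,1]$. None of the weights depends on $r$.

\medskip\noindent\textbf{Step 1: the time effects.}
Let $K\in C_c^\infty(\R^k)$ have integral one and vanishing moments of orders $1,\dots,q$. Let $\vartheta\ge0$ be a nonzero smooth radial function supported in $\{1\le\|b\|\le2\}$. Define
\[
D_h(Z)=h^{-k}\int_{\R^k}K(Zb/h)\,\vartheta(b)\,db,\qquad
\hat\delta_0=\big(\E_n[D_hW^{*\prime}W^*]\big)^{-1}\E_n[D_hW^{*\prime}Y^*],
\]
with $\hat\delta_0=0$ if the inverse does not exist. The weight asks, for each direction $b$, whether the unit's regressors stayed put in that direction.

\medskip\noindent\textbf{Step 2: weights for the movers.}
On $k\times k$ matrices $G$, let $d\mu(G)=|\det G|^{-k}dG$ be Haar measure and let $\Omega=\det(\partial/\partial G)$ be Cayley's operator. Let $\chi_0(G)$ be a smooth nonnegative function of $\|G'G-I\|^2$ that is positive at $G=I$ and vanishes when $\|G'G-I\|\ge1/2$. Put
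\[
\chi=\Omega^q\chi_0\Big/\int\Omega^q\chi_0\,d\mu .
\]
Let $\omega$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Define
\begin{equation}\label{eq:S}
S_h(Z)=\int\chi(G)\,\omega\big(h\|Z^{-1}G\|\big)\,d\mu(G),
\end{equation}
with $S_h(Z)=0$ for singular $Z$. Lemma~\ref{l:weights} shows that $S_h$ is well defined and bounded, equals zero when $\sigma\le h/4$, and equals one when $\sigma\ge2\sqrt k\,h$. It is a fixed function of the singular values of $Z/h$.

\medskip\noindent\textbf{Step 3: the average partial effect.}
Set
\[
\hat\beta_0=\E_n\big[S_h(Z)\,X^{-1}(Y-W\hat\delta_0)\big].
\]
This is a trimmed mean in which movers near the threshold are reweighted to stand in for the stayers. The extrapolation step of \citet{CJR} has the same purpose. The weights \eqref{eq:S} are designed to work type by type, without smoothness.

\section{Asymptotic Theory}\label{sec:theory}

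\subsection{Main results}

\begin{condition}\label{c:reg}
The units are i.i.d., $\E[\varepsilon_i\mid X_i]=0$, $\E[\|\varepsilon_i\|^2\mid X_i]\le L$ and $\E\|\beta_i\|^2\le L$.
\end{condition}

\begin{condition}\label{c:rank}
For $0<u\le1/L$, the smallest eigenvalue of $\E[W_i^{*\prime}W_i^*\I[\sigma_i\le u]]$ is at least $u/L$.
\end{condition}

Condition~\ref{c:rank} is a uniform version of the usual requirement that stayers exist and that $\E[W_i^{*\prime}W_i^*\mid d_i=0]$ be nonsingular. Let $\mathcal P_r(L)$ be the set of laws satisfying Conditions~\ref{c:memory}--\ref{c:rank}, and write
\[
\kappa=p-1-r,\qquad \cL(x)=\begin{cases}1,&r=0,\\ \{\log(2+x)\}^{k},&r\ge1.\end{cases}
\]
The first result is the source of the faster rate. A stayer set of probability $h$ is traded for an error of order $h^\kappa$.

\begin{proposition}\label{p:bias}
Let $0\le r\le p-3$ and let Condition~\ref{c:memory} hold. For each fixed polynomial $P$ in the regressor history and all $0<h\le1$, almost surely,
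\begin{enumerate}
\item[(i)] $|\E[1-S_h\mid\alpha]|\lesssim h^\kappa\cL(1/h)$;
\item[(ii)] $\|\E[S_hX^{-1}W\mid\alpha]\|\lesssim1$;
\item[(iii)] $|\E[P\,d\,D_h\mid\alpha]|\lesssim h^\kappa\cL(1/h)$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{t:upper}
Let $0\le r\le p-3$, $h\to0$ and $nh\to\infty$. Uniformly over $\mathcal P_r(L)$,
\[
\|\hat\delta_0-\delta_0\|+\|\hat\beta_0-\beta_0\|=O_p\big(h^\kappa\cL(1/h)+(nh)^{-1/2}\big).
\]
For $h\asymp n^{-1/(2\kappa+1)}$ this is $O_p(n^{-\kappa/(2\kappa+1)}\cL(n))$.
\end{theorem}

\begin{theorem}\label{t:lower}
Let $0\le r\le p-2$, let $L$ exceed a constant depending only on $p$, and let $\tau$ be any coordinate of $\beta_0$ or $\delta_0$. There is $c>0$ such that, for all large $n$,
\[
\inf_{\hat\tau}\ \sup_{\mathbb P\in\mathcal P_r(L)}\mathbb P\big(|\hat\tau-\tau|\ge c\,n^{-\kappa/(2\kappa+1)}\big)\ge\tfrac14 .
\]
The bound persists when the errors are $N(0,I_T)$ and the regressors have a suitable known $C^\infty$ density. For coordinates of $\beta_0$ it also persists when $\delta_0=0$ is known.
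\end{theorem}

\begin{remark}
For $r\le p-3$ the two theorems identify the minimax exponent as $\kappa/(2\kappa+1)$, and for $r=0$ they match up to constants. Since $\mathcal P_{p-2}(L)\subset\mathcal P_{p-1}(L)$, Theorem~\ref{t:lower} gives the lower bound $n^{-1/3}$ for both $r=p-2$ and $r=p-1$. Hence $r\le p-3$ is necessary and sufficient for a uniform rate faster than $n^{-1/3}$. The constants depend on $p$, so the results do not say that adding regressors helps at a fixed sample size.
\end{remark}

For inference, put $J_h=\E[D_hW^{*\prime}W^*]$, $\Xi_h=\E[S_hX^{-1}W]$ and $\phi=(\phi^{\delta\prime},\phi^{\beta\prime})'$, where
\[
\phi^\delta=J_h^{-1}D_hW^{*\prime}(Y^*-W^*\delta_0),\qquad
\phi^\beta=S_hX^{-1}(Y-W\delta_0)-\beta_0-\Xi_h\phi^\delta .
\]
Let $\hat\phi$ replace $J_h,\Xi_h$ by sample means and $\delta_0,\beta_0$ by their estimates.

\begin{theorem}\label{t:clt}
Let $0\le r\le p-3$. Fix a law in $\mathcal P_r(L)$ with $\E\|\beta_i\|^4<\infty$ and $\E[\|\varepsilon_i\|^4\mid X_i]$ bounded. Suppose that $nh\to\infty$ and $nh^{2\kappa+1}\cL(1/h)^2\to0$. For every vector $e$ with $\liminf h\Var(e'\phi)>0$,
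\[
\frac{\sqrt n}{\{\E_n(e'\hat\phi)^2\}^{1/2}}\;e'\begin{pmatrix}\hat\delta_0-\delta_0\\ \hat\beta_0-\beta_0\end{pmatrix}\to_d N(0,1).
\]
\end{theorem}

\subsection{Primitive Conditions}

Suppose that $z_{it}=\xi_{it}+u_{it}$ is bounded, where the path $(\xi_{i1},\dots,\xi_{iT})$ is arbitrarily dependent over time and on $\beta_i$. Suppose also that, given this path and $\beta_i$, the shocks $u_{it}$ are independent over time with densities at most $L$. Including the path in $\alpha_i$ gives Condition~\ref{c:memory} with $r=0$, however persistent the observed regressors are. If instead $z_{it}=\rho_{it}(z_{i,t-1},\dots,z_{i,t-r})+u_{it}$, with unit-specific functions $\rho_{it}$ included in the type and bounded conditional densities for the shocks and initial values, the condition holds with that $r$. The rank condition needs only local support.

\begin{lemma}\label{l:rank}
Let the regressors be bounded. Suppose that their density is bounded away from zero near a history $z^0$ at which $X$ has rank $p-1$ and a left null vector with no zero entry. Then Condition~\ref{c:rank} holds for all large $L$.
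\end{lemma}

\section{Conclusion}

With $T=p$, the number of regressors in excess of their memory plays the role usually assigned to smoothness. Under Conditions~\ref{c:memory}--\ref{c:rank} and $r\le p-3$, the minimax exponent for the APE and the drift is $(p-1-r)/\{2(p-1-r)+1\}$, and a reweighted trimmed mean attains it.

Some questions remain. We do not know whether a logarithmic factor is needed when $r\ge1$. The bandwidth requires an upper bound on $r$, and we have not studied adaptation to it. The analysis is confined to bounded, continuously distributed regressors, and we offer no finite-sample evidence.

\begin{appendices}
\section{Lemmas}

We say that $\psi$ has \emph{$q'$ vanishing moments} if it is orthogonal to all polynomials of degree less than $q'$. An \emph{order-$r$ product} is a function
\[
U(z)=\prod_{t=1}^{T-r}u_t(z_t,\dots,z_{t+r})
\]
with measurable complex factors $|u_t|\le1$. It is \emph{localised} if the factors vanish outside a fixed bounded set. Under Condition~\ref{c:memory}, the conditional density of the history times a monomial is a bounded multiple of a localised order-$r$ product.

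Write $z_t=(s_t,w_t')'\in\R\times\R^{k-1}$, and $\bar v=(1,v')'$ for $v\in\R^{k-1}$. The letter $N$ ranges over $1,2,4,\dots$.

\begin{lemma}\label{l:weights}\leavevmode
\begin{enumerate}
\item[(a)] The function $\chi$ is well defined and invariant under left and right orthogonal multiplication. For fixed values of the other columns, $\chi(G)$ and the entries of $G^{-1}\chi(G)$ have $q$ vanishing moments in the first column of $G$.
\item[(b)] $|S_h|\lesssim1$, $S_h=0$ if $\sigma\le h/4$, and $S_h=1$ if $\sigma\ge2\sqrt k\,h$.
\item[(c)] Under Condition~\ref{c:memory}, $\mathbb P(\sigma\le u)\lesssim u$, and $|D_h|\,\|X^*\|\lesssim h^{-1}\I[\sigma\le Ch]$ for a constant $C$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:proj}
Let $\kappa\ge2$ and let $U$ be a localised order-$r$ product. Let $\psi$ be a Schwartz function on $\R^k$ with $q'\ge1$ vanishing moments, and $\zeta$ a Schwartz function on $\R^{k-1}$. If $\lambda\gtrsim1$ and $Q$ is a square matrix with $\|Q^{-1}\|\lesssim1$, then
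\[
\Big|\int\zeta(Qv)\int\lambda^k\psi(\lambda Z\bar v)\,U(z)\,dz\,dv\Big|
\lesssim|\det Q|\sum_N\min\{1,(N/\lambda)^{q'}\}\,N^{1-\kappa}\cL(N).
\]
The constant is bounded by a product of Schwartz norms of $\psi$ and $\zeta$ of fixed order. The sum is $O(\lambda^{1-\kappa}\cL(\lambda))$ when $q'\ge k$, and it tends to zero as $\lambda\to\infty$ for every $q'\ge1$.
\end{lemma}

For the last lemma, let $f^0(z)=\prod_tf^0_t(z_t)$ be a bounded density with compact support. For a function $B$ on that support, let $\|B\|_*$ be the infimum of $\int\|b_\iota\|\,\pi(d\iota)$ over representations $B=\int b_\iota U_\iota\,\pi(d\iota)$. Here $\pi$ is a measure, the $b_\iota$ are constant vectors and the $U_\iota$ are order-$r$ products. This norm is submultiplicative. By Fourier inversion, a function that is smooth near the support has norm bounded in terms of finitely many of its derivatives.

\begin{lemma}\label{l:realise}
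There is $c_0>0$ with the following property. For every $\R^p$-valued $B$ with $\|B\|_*\le c_0$ and every $\|\delta\|\le1$, there is a law $\mathbb P_{B,\delta}$ with regressor density $f^0$, independent $N(0,I_T)$ errors, $\delta_0=\delta$ and $\beta_0=\int Bf^0$. It satisfies Conditions~\ref{c:memory} and~\ref{c:reg} with an $L$ depending only on $p$ and $f^0$. The squared Hellinger distance between the laws of $(Y,X)$ obeys
\[
H^2(\mathbb P_{B,\delta},\mathbb P_{0,0})\lesssim\int\|XB+W\delta\|^2f^0\,dz+\|\delta\|^4 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:rank}]
Near $z^0$, a singular $X$ has a one-dimensional left null space, spanned by some $c$, and $W^*\delta=0$ if and only if $c'W\delta=0$. Suppose that this holds at every singular history near $z^0$. Write $\delta_t=(a_t,b_t')'$, so that $a_1=0$ and $b_1=0$.

For $c$ near the null vector at $z^0$ with $\sum c_t=0$, the subspace $\{z:\sum c_tz_t=0\}$ consists of singular histories and passes near $z^0$. The affine function $\sum c_t(a_t+b_t'z_t)$ vanishes on an open part of this subspace, and hence on all of it. Thus $\sum c_ta_t=0$ and, since no $c_t$ is zero, all $b_t$ are equal. Varying $c$ shows that all $a_t$ are equal. So $\delta=0$.

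It follows that there are finitely many singular histories near $z^0$ at which the matrices $W^{*\prime}W^*$ have a positive definite sum. At each of them $\adj Z\ne0$, so $\nabla d\ne0$ and $\sigma\asymp|d|$ nearby. A small ball around each therefore meets $\{\sigma\le u\}$ in a set of probability $\gtrsim u$. The claim follows by continuity of $W^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:weights}]
(a) Cayley's identity \citep[Theorem 2.1]{CSS} states that
\[
\Omega(\det G)^s=s(s+1)\cdots(s+k-1)(\det G)^{s-1}.
\]
Apply it at $s=-k,\dots,-k-q+1$. Since $q$ is even, $\Omega^q|\det G|^{-k}$ is a positive multiple of $|\det G|^{-k-q}$ on invertible matrices. Integration by parts gives $\int\Omega^q\chi_0\,d\mu>0$. Orthogonal multiplication changes $\Omega$ by a sign only, so $\chi$ inherits the invariance of $\chi_0$. Every term of $\Omega^q$ contains $q$ derivatives in the first column $g_1$, which gives the moments of $\chi$.

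Now fix the other columns. We may assume that they have full rank, with unit normal $c$. Then $\det G$ is a multiple of $c'g_1$, and $\adj G$ is affine in $g_1$. For a polynomial $P$ of degree less than $q$, each entry of $P(g_1)G^{-1}$ therefore has the form
\[
P_0(g_1-cc'g_1)/(c'g_1)+P_1(g_1),\qquad \deg P_1<q .
\]
The second term is orthogonal to $\chi$. The first is odd under the reflection $I-2cc'$, which fixes the other columns and leaves $\chi$ unchanged.

(b) On the support of $\chi$ the singular values of $G$ lie in $[1/2,2]$. Hence $1/(2\sigma)\le\|Z^{-1}G\|\le2\sqrt k/\sigma$.

(c) The matrix $Z$ has a bounded density with bounded support. If $\sigma\le u$, some row lies within $\sqrt k\,u$ of the span of the others, an event of probability $O(u)$. Next, $D_h\ne0$ requires $\sigma\lesssim h$. The set $\{\|b\|\le2,\ \|Zb\|\lesssim h\}$ has volume $\lesssim h^{k-1}\sigma/|d|$, as is seen in the basis of singular vectors. So $|D_h|\lesssim\sigma/(h|d|)$, while $\|X^*\|\lesssim|d|/\sigma$.
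\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:proj}]
The last sentence follows by summing geometric series and by dominated convergence, since $1\le\kappa-1<k$. We prove the inequality.

\textbf{Step 1 (Reduction to product kernels).}
Put $\varpi(v)=(1+\|v\|^2)^{-k}$. A dyadic decomposition of $\hat\zeta$ gives $\zeta(Qv)=\sum_{j\ge0}2^{-jk}g_j(v)$. Here $|g_j|\lesssim\varpi$, and the spectrum of $g_j$ lies in a centred ellipsoid that contains the unit ball and has volume $\lesssim2^{j(k-1)}|\det Q|$. It suffices to treat one such function $g$, with ellipsoid $\cE$, and to prove the bound with $|\cE|$ in place of $|\det Q|$.

The Fourier transform of $\lambda^k\psi(\lambda\,\cdot)$ is $\hat\psi(c/\lambda)$. Split it smoothly into pieces on $\|c\|\lesssim1$ and on $\|c\|\asymp N$. As a function of $c/N$, each piece has all derivatives of order $\min\{1,(N/\lambda)^{q'}\}$, because $\hat\psi$ vanishes to order $q'$ at zero. The low-frequency piece contributes $O(\lambda^{-q'})$, since $U$ is localised and $g$ is integrable.

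For the other pieces, write $Z\bar v=\Delta l$ with $l_t=s_t+v'w_t$. The variable $\gamma=\Delta'c$ ranges over the hyperplane $\sum\gamma_t=0$. After removing the factor $\min\{1,(N/\lambda)^{q'}\}$, a piece has the form
\[
\int_{\sum\gamma_t=0}m(\gamma/N)\,e^{i\gamma'l}\,d\gamma,
\]
where $m$ is supported in an annulus of $\R^T$ and has bounded derivatives. We split $m$ once more.
\begin{itemize}
\item If $r=0$, we use $O(1)$ parts, on each of which two specified coordinates of $\gamma$ are of order $N$. This is possible because the coordinates sum to zero. We set $N_t=N$ for all $t$.
\item If $r\ge1$, we use a dyadic partition in each coordinate. This gives $O(\cL(N))$ parts indexed by powers of two $N_t\ge1$ with $\max_tN_t\asymp N$. On each part, $|\gamma_t|\asymp N_t$ if $N_t>1$, and $|\gamma_t|\lesssim1$ otherwise.
\end{itemize}
Write each part as a Fourier integral in the variables $\gamma_t/N_t$, multiplied by a product of one-dimensional cutoffs. It then becomes a superposition of kernels $\int_\R\prod_t\varphi_t^{[N_t]}(l_t-x)\,dx$, where $\varphi^{[N]}(u)=N\varphi(Nu)$. The $\varphi_t$ are translates of fixed Schwartz functions with compact spectra, and the spectrum avoids a neighbourhood of zero whenever $|\gamma_t|\asymp N_t$ was specified above. The mixing weights decay faster than any power of the translations, and all constants below grow at most polynomially in them.

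Put $\theta=(v,x)$ and $\ell_\theta(z)=s+v'w-x$ for a point $z=(s,w)$. It remains to show that
\begin{equation}\label{eq:goal}
\mathcal I:=\int g(v)\int U(z)\prod_{t=1}^T\varphi_t^{[N_t]}(\ell_\theta(z_t))\,dz\,d\theta
\quad\text{satisfies}\quad|\mathcal I|\lesssim|\cE|\,N^{1-\kappa}.
\end{equation}

\textbf{Step 2 (Independent periods).}
For $r=0$ we have $\mathcal I=\int g\prod_tR_t\,d\theta$, where $R_t(\theta)=\int u_t(z)\varphi_t^{[N]}(\ell_\theta(z))\,dz$. Every $R_t$ is bounded. For the two specified indices, Plancherel's theorem in $x$ and the substitution $v\mapsto\gamma v$ give
\[
\int|R_t|^2d\theta\lesssim\int_{|\gamma|\asymp N}\int|\hat u_t(\gamma,\gamma v)|^2dv\,d\gamma\lesssim N^{1-k}.
\]
The Cauchy--Schwarz inequality proves \eqref{eq:goal}. From now on $r\ge1$.

\textbf{Step 3 (Integrating out one period at a time).}
Suppose that each $w_t$ is restricted to a set that depends only on $w_{t-r},\dots,w_{t-1}$ and meets the bounded support in measure at most $m_t$. The restrictions will be chosen in Step 4. For $t>r$, multiply $u_{t-r}$ by the corresponding indicator. Let $F_0(z_1,\dots,z_r)$ be the product of the indicators for $t\le r$ and of the indicator of the bounded support. Define recursively
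\[
F_t(\theta;z_{t+1},\dots,z_{t+r})=\int F_{t-1}(\theta;z_t,\dots,z_{t+r-1})\,u_t(z_t,\dots,z_{t+r})\,\varphi_t^{[N_t]}(\ell_\theta(z_t))\,dz_t .
\]
Write $y=(y_1,\dots,y_r)$ for the last $r$ arguments, with $y_j=(s^j,w^j)$. For $e\in\R^r$, let $\nu_e$ be the measure on $(\theta,y)$ obtained from $d\theta\,dw^1\cdots dw^r$ by setting $s^j=e_j+x-v'w^j$. Thus $\ell_\theta(y_j)=e_j$ under $\nu_e$, and $d\theta\,dy=d\nu_e\,de$. Put $M_t=\max\{1,N_1,\dots,N_t\}$. We claim that
\begin{equation}\label{eq:energy}
E_t:=\sup_e\int|F_t|^2\varpi\,d\nu_e\ \lesssim\ M_t^{1-\kappa}\prod_{j\le t+r}m_j .
\end{equation}
For $t=0$ this holds because, given $v$, $w^1$ and $e$, the support confines $x$ to an interval of bounded length.

For the induction step, fix $e$ and a $y$ with affinely independent $w^1,\dots,w^r$; the other $y$ form a null set. The flat $\{\theta:\ell_\theta(y_j)=e_j\text{ for all }j\}$ is parametrised by $\eta\in\R^\kappa$ through
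\[
v=v_0+V\eta,\qquad x=s^1+v'w^1-e_1 ,
\]
where the columns of $V$ are an orthonormal basis of the orthogonal complement of $\{w^j-w^1\}$. Given $y$, the measure $\nu_e$ is a multiple of $d\eta$. On the flat,
\[
\ell_\theta(z)=\ell_\eta(z):=\tilde s+\eta'\tilde w,\qquad \tilde s=s-s^1+e_1+v_0'(w-w^1),\qquad\tilde w=V'(w-w^1).
\]
Let $\Psi(\eta,z)=F_{t-1}(\theta;z,y_1,\dots,y_{r-1})\,u_t(z,y)$. We show that
\begin{equation}\label{eq:step}
\int|F_t|^2\varpi\,d\eta\lesssim\Big(\frac{M_{t-1}}{M_t}\Big)^{\kappa-1}\int\varpi\int|\Psi(\eta,z)|^2\rho(\ell_\eta(z))\,dz\,d\eta
\end{equation}
for a function $\rho\ge0$ with $\int\rho\lesssim1$ that does not depend on $y$ or $e$. If $N_t\le M_{t-1}$, this is the Cauchy--Schwarz inequality with $\rho=|\varphi_t^{[N_t]}|$.

Suppose that $N_t>M:=M_{t-1}$. For $f$ supported where $w$ is bounded, put $\cR_\varphi f(\eta)=\int f(z)\varphi^{[N_t]}(\ell_\eta(z))\,dz$. Let $\bar f(\tilde s,\tilde w)$ be the integral of $f$ over the remaining $r-1$ coordinates of $w$, so that $\|\bar f\|_2\lesssim\|f\|_2$. If $\varphi$ has compact spectrum away from zero, then
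\[
|\cR_\varphi f(\eta)|\lesssim\int_{|\gamma|\asymp N_t}|\hat{\bar f}(\gamma,\gamma\eta)|\,d\gamma .
\]
The Cauchy--Schwarz inequality and Plancherel's theorem therefore give
\begin{equation}\label{eq:funk}
\int|\cR_\varphi f|^2d\eta\lesssim N_t^{1-\kappa}\|f\|_2^2 .
\end{equation}
As a function of $\eta$, $\Psi$ has spectrum in a ball of radius $O(M)$. Hence $\Psi=\mathcal K_M*\Psi$, where $\mathcal K_M=M^\kappa\mathcal K(M\,\cdot)$ for a fixed Schwartz function $\mathcal K$. It follows that
\[
|F_t(\eta)|^2\lesssim\int|\mathcal K_M(\eta-\eta_1)|\;\big|[\cR_{\varphi_t}\Psi(\eta_1,\cdot)](\eta)\big|^2\,d\eta_1 .
\]
For fixed $\eta_1$, write $\Psi(\eta_1,\cdot)=(1+iM\ell_{\eta_1})f$ and $\tilde\varphi_t(u)=u\varphi_t(u)$. Since $\ell_{\eta_1}=\ell_\eta+(\eta_1-\eta)'\tilde w$,
\[
\cR_{\varphi_t}\Psi(\eta_1,\cdot)=\cR_{\varphi_t}f+i\frac M{N_t}\cR_{\tilde\varphi_t}f+iM(\eta_1-\eta)'\cR_{\varphi_t}(\tilde wf).
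\]
Apply \eqref{eq:funk} to the three terms. The decay of $\mathcal K$ absorbs the factor $M\|\eta_1-\eta\|$ and the ratio of the values of $\varpi$ at $\eta$ and $\eta_1$. We obtain
\[
\int|F_t|^2\varpi\,d\eta\lesssim M^\kappa N_t^{1-\kappa}\int\varpi\int\frac{|\Psi(\eta_1,z)|^2}{1+M^2\ell_{\eta_1}(z)^2}\,dz\,d\eta_1 .
\]
This is \eqref{eq:step} with $\rho(u)=M/(1+M^2u^2)$.

Now integrate \eqref{eq:step} over $y$ and return to the coordinates that define $\nu_e$. On the right, $y_r$ enters only through $u_t$, so integrating over $w^r$ gives a factor $m_{t+r}$. What remains is
\[
\int\rho(e_0)\int|F_{t-1}|^2\varpi\,d\nu_{(e_0,e_1,\dots,e_{r-1})}\,de_0\lesssim E_{t-1}.
\]
This proves \eqref{eq:energy}.

\textbf{Step 4 (Choosing a cut and the restrictions).}
Among pairs $b<b'$ with $b'-b>r$, choose one that maximises $\min\{N_b,N_{b'}\}$. Put
\[
M_-=\max_{t\le b}N_t,\qquad M_+=\max_{t>b+r}N_t .
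\]
Both are at least that maximum. Hence any two indices with $N_t>M_+$ are at most $r$ apart, and the same holds for $M_-$.

For fixed $z$, Fourier inversion shows that the $\theta$-integral in \eqref{eq:goal} vanishes unless there are $\gamma_t$ in the spectra of the $\varphi_t^{[N_t]}$ with
\begin{equation}\label{eq:resonance}
\sum_t\gamma_t=0,\qquad\sum_t\gamma_tw_t\in\cE .
\end{equation}
We may therefore impose any consequence of \eqref{eq:resonance} on $z$ without changing $\mathcal I$.

Let $P_t=\max_{j\ge t}N_j$, so that $P_1\asymp N$ and $P_{b+r+1}=M_+$. Take $t\le b+r$ with $P_t>P_{t+1}$. Then $|\gamma_t|\asymp P_t>M_+$. The set $\mathcal S_t=\{j<t:N_j>M_+\}$ lies in $\{t-r,\dots,t-1\}$, and $|\gamma_j|\lesssim P_{t+1}$ for all $j\notin\mathcal S_t\cup\{t\}$. If $\mathcal S_t$ is empty, \eqref{eq:resonance} forces $P_t\asymp P_{t+1}$, and we impose nothing. Otherwise it forces
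\[
w_t\in\operatorname{aff}\{w_j:j\in\mathcal S_t\}+\frac C{P_t}\big(\cE+P_{t+1}\mathbb B\big),
\]
where $\mathbb B$ is the unit ball. We impose this restriction. For the remaining $t$ we impose nothing.

The affine hull has codimension at least $(k-1)-(r-1)=\kappa$. Let $a_1\ge\dots\ge a_{k-1}\ge1$ be the semi-axes of $\cE$. Project on a $\kappa$-dimensional subspace orthogonal to the hull. The ordered semi-axes of an ellipsoid do not increase under projection, and $w_t$ is bounded. In every case we can therefore take
\[
m_t\lesssim\prod_{j=1}^\kappa\min\Big\{1,\frac{\max(a_j,P_{t+1})}{P_t}\Big\}=\prod_{j=1}^\kappa\frac{\max(a_j,P_{t+1})}{\max(a_j,P_t)} .
\]
The product over $t\le b+r$ telescopes and is $\lesssim|\cE|(M_+/N)^\kappa$. By \eqref{eq:energy},
\[
E_b\lesssim|\cE|\,M_-^{1-\kappa}(M_+/N)^\kappa .
\]

\textbf{Step 5 (Conclusion).}
Reverse time and integrate out $z_T,\dots,z_{b+r+1}$ in the same way, with the mirror-image restrictions. This uses the remaining factors $u_{b+1},\dots,u_{T-r}$. It produces a function $F'$ of $\theta$ and $y=(z_{b+1},\dots,z_{b+r})$ with
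\[
E':=\sup_e\int|F'|^2\varpi\,d\nu_e\lesssim|\cE|\,M_+^{1-\kappa}(M_-/N)^\kappa .
\]
Now
\[
\mathcal I=\int\prod_{j=1}^r\varphi_{b+j}^{[N_{b+j}]}(e_j)\int g\,F_bF'\,d\nu_e\,de .
\]
Hence $|\mathcal I|\lesssim(E_bE')^{1/2}\lesssim|\cE|N^{-\kappa}(M_-M_+)^{1/2}\lesssim|\cE|N^{1-\kappa}$, which is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:realise}]
\textbf{Step 1 (Construction).}
Expand the factors into real and imaginary parts and normalise the measure. This gives $B=\int b_\iota\prod_tu_{\iota t}\,\pi(d\iota)$ with real $|u_{\iota t}|\le1$, a probability measure $\pi$ and $\|b_\iota\|\lesssim c_0$. Let $g$ be the product of $p$ standard logistic densities, so that $\nabla\log g$ is bounded.

The type is $\alpha=(\beta,\iota,e)$ with $e\in\{-1,1\}^{T-r}$. With respect to $d\beta\,\pi(d\iota)\,dz$ and the uniform law on $e$, give $(\alpha,z)$ the density
\[
f^0(z)\prod_{t=1}^{T-r}\big(1+\tfrac12e_tu_{\iota t}\big)\Big\{g(\beta)-2^{T-r}\Big(\prod_te_t\Big)b_\iota'\nabla g(\beta)\Big\}.
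\]
For small $c_0$ the term in braces lies between $g/2$ and $3g/2$. Averaging over $e$ and $\iota$ gives $f^0(z)\{g(\beta)-B(z)'\nabla g(\beta)\}$. So this is a probability density, $z$ has density $f^0$, $\E[\beta\mid z]=B(z)$, and $\E\|\beta\|^2$ is bounded.

Given $\alpha$, the density of $z$ factorises over windows of $r+1$ periods, so $z$ is Markov of order $r$. This density lies within constant multiples of $f^0$, so its transition densities are bounded. Generate $Y$ from the model with drift $\delta$ and independent $N(0,I_T)$ errors.

\textbf{Step 2 (Distance).}
Let $\mathsf n$ be the $N(0,I_T)$ density. Given $z$, $Y$ has density $\mathsf p(y)=\int\mathsf n(y-X\beta)g(\beta)\,d\beta$ under $\mathbb P_{0,0}$. Put $a=W\delta$. Under $\mathbb P_{B,\delta}$, integration by parts shows that $Y-a$ has density $\tilde{\mathsf p}=\mathsf p-(XB)'\nabla\mathsf p$, and $\tilde{\mathsf p}\ge\mathsf p/2$.

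Write $\mathsf p(\cdot+a)=\mathsf p+a'\nabla\mathsf p+R$. The Cauchy--Schwarz inequality under the mixing integral gives
\[
\int\frac{(b'\nabla\mathsf p)^2}{\mathsf p}\le\|b\|^2\quad\text{for all }b,\qquad
\int\frac{R^2}{\mathsf p}\le e^{\|a\|^2}-1-\|a\|^2\lesssim\|a\|^4 .
\]
The conditional squared Hellinger distance is thus at most
\[
\int\frac{\{\mathsf p(\cdot+a)-\tilde{\mathsf p}\}^2}{\tilde{\mathsf p}}\lesssim\|XB+a\|^2+\|a\|^4 .
\]
Integrate over $z$.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Proposition~\ref{p:bias}]
\textbf{Step 1 (Coordinates).}
Substituting $G=ZA$ in \eqref{eq:S} gives
\[
S_h=\int\chi(ZA)\,\omega(h\|A\|)\,d\mu(A),\qquad 1-S_h=\int\chi(ZA)\{1-\omega(h\|A\|)\}\,d\mu(A).
\]
Choose a partition of unity $\sum_{j=1}^k\pi_j(A)=1$, where $\pi_j$ is a smooth function of the squared row norms of $A/\|A\|$ and vanishes unless row $j$ has norm $\gtrsim\|A\|$. After relabelling the regressors, it is enough to treat $j=1$.

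All integrands are invariant under right orthogonal multiplication of $A$. Polar coordinates for the first row therefore reduce the integral to matrices
\[
A=\begin{pmatrix}\lambda&0\\ \lambda v&Q\end{pmatrix},\qquad\text{with measure}\quad\text{const}\cdot\lambda^{k-2}|\det Q|^{-k}\,d\lambda\,dv\,dQ .
\]
Here $ZA=(\lambda Z\bar v,\ Z_2Q)$, where $Z_2$ has rows $(w_{t+1}-w_t)'$.

On the support of $\pi_1$ we have $\|v\|\lesssim1$ and $\|Q\|\lesssim\lambda$. Since $Z$ is bounded, $\chi(ZA)\neq0$ also forces $\|A^{-1}\|\lesssim1$, and hence $\lambda\gtrsim1$ and $\|Q^{-1}\|\lesssim1$. Fix $(\lambda,Q)$. Then $\pi_1(A)\{1-\omega(h\|A\|)\}$ and the entries of $\pi_1(A)\omega(h\|A\|)A/\lambda$ are functions of $v$ with uniformly bounded supports and derivatives.

\textbf{Step 2 (One scale).}
Let $\zeta(v)$ be one of these functions, $\psi$ be $\chi$ or an entry of $G^{-1}\chi(G)$, and $U$ be a localised order-$r$ product. We claim that
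\begin{equation}\label{eq:scale}
\Big|\int\zeta(v)\int\psi(\lambda Z\bar v,Z_2Q)\,U(z)\,dz\,dv\Big|\lesssim|\det Q|^{2-k}\lambda^{-k}\lambda^{1-\kappa}\cL(\lambda).
\end{equation}
Insert $1=\int\I[Q'w_1-a\in[0,1]^{k-1}]\,da$. Only a set of $a$ of volume $\lesssim|\det Q|$ contributes, because $w_1$ is bounded and $\|Q^{-1}\|\lesssim1$. For fixed $a$, put $w_t^\circ=Q'w_t-a$ and $v=Qv^\circ$. On the support of the integrand all $w_t^\circ$ are bounded, so we may multiply by the indicators of a fixed ball. In the new variables $U$ becomes a localised order-$r$ product. The arguments of $\psi$ become $(\lambda Z^\circ\bar v^\circ,Z_2^\circ)$, and the Jacobian is $|\det Q|^{-T}\cdot|\det Q|$.

Write $\psi(y,G_2)=\int\psi_\xi(y)e^{i\langle\xi,G_2\rangle}d\xi$. By Lemma~\ref{l:weights}(a), each $\psi_\xi$ has $q$ vanishing moments, and its Schwartz norms decay rapidly in $\xi$. The exponential is a product of unimodular functions of the single variables $w_t^\circ$, so it can be absorbed in $U$. Lemma~\ref{l:proj} now contributes $|\det Q|\lambda^{-k}\lambda^{1-\kappa}\cL(\lambda)$. The total power of $|\det Q|$ is $1-T+1+1=2-k$, which proves \eqref{eq:scale}.

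\textbf{Step 3 (Parts (i) and (ii)).}
Substituting $Q^{-1}$ for $Q$ gives
\[
\int_{\|Q^{-1}\|\lesssim1}|\det Q|^{-k}|\det Q|^{2-k}\,dQ=\int_{\|Q\|\lesssim1}dQ<\infty .
\]
The factor $1-\omega(h\|A\|)$ vanishes unless $\lambda\gtrsim1/h$. So \eqref{eq:scale} with $\psi=\chi$ yields
\[
|\E[1-S_h\mid\alpha]|\lesssim\int_{\lambda\gtrsim1/h}\lambda^{-1-\kappa}\cL(\lambda)\,d\lambda\lesssim h^\kappa\cL(1/h).
\]
For (ii), by \eqref{eq:inverse} and the boundedness of $S_h$ it suffices to bound $\E[PZ^{-1}S_h\mid\alpha]$ for monomials $P$. We have $Z^{-1}\chi(ZA)=\lambda\,(A/\lambda)\,(ZA)^{-1}\chi(ZA)$. So \eqref{eq:scale} gives the bound $\int_{\lambda\gtrsim1}\lambda^{-\kappa}\cL(\lambda)\,d\lambda$, which is finite because $\kappa\ge2$.

\textbf{Step 4 (Part (iii)).}
Since $d=b'\adj(Z)Zb/\|b\|^2$,
\[
d\,D_h=h\cdot h^{-k}\int\frac{b'\adj(Z)}{\|b\|^2}\,\tilde K(Zb/h)\,\vartheta(b)\,db,\qquad\tilde K(y)=yK(y).
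\]
The entries of $\tilde K$ have $q$ vanishing moments, and those of $\adj Z$ are polynomials. Split $\vartheta$ smoothly into pieces on which one coordinate of $b$, say the first, is bounded away from zero, and write $b=b_1\bar v$. For each $b_1$, apply Lemma~\ref{l:proj} with $Q=I$ and $\lambda=|b_1|/h$, reflecting $\tilde K$ if $b_1<0$. The result is $O(h\cdot h^{\kappa-1}\cL(1/h))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
All constants and limits below are uniform over $\mathcal P_r(L)$.

\textbf{Step 1 (The matrix $J_h$).}
Let $K^0\in C_c^\infty(\R^k)$ be nonnegative, have integral one and be positive on the closed ball of radius $3$. Define $D_h^0$ with $K^0$ in place of $K$. If $\sigma\le h$, then $\|Zb\|\le3h$ for all $\|b\|\le2$ within a small multiple of $h$ of the least singular direction. Hence $D^0_h\gtrsim h^{-1}\I[\sigma\le h]$.

By Condition~\ref{c:rank}, the smallest eigenvalue of $\E[D_h^0W^{*\prime}W^*]$ is $\gtrsim1$ for small $h$. The function $K-K^0$ has one vanishing moment. Lemma~\ref{l:proj}, applied as in Step 4 above, shows that $\E[(D_h-D_h^0)W^{*\prime}W^*]\to0$. Thus $\|J_h^{-1}\|\lesssim1$ for small $h$.

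\textbf{Step 2 (The time effects).}
By \eqref{eq:star}, Lemma~\ref{l:weights}(c) and $|d|\lesssim\sigma$,
\begin{equation}\label{eq:envelope}
\begin{aligned}
\|D_hW^{*\prime}W^*\|&\lesssim h^{-1}\I[\sigma\le Ch],\\
\|D_hW^{*\prime}(Y^*-W^*\delta_0)\|&\lesssim\|\beta\|+h^{-1}\|\varepsilon\|\,\I[\sigma\le Ch].
\end{aligned}
\end{equation}
Both have second moments $O(1/h)$. In particular $\E_n[D_hW^{*\prime}W^*]-J_h=O_p((nh)^{-1/2})$.

The mean of the second variable is $\E\{\E[d\,D_hW^{*\prime}\mid\alpha]\,\beta\}$. By Proposition~\ref{p:bias}(iii), this is $O(h^\kappa\cL(1/h))$. Writing $r_n=h^\kappa\cL(1/h)+(nh)^{-1/2}$, we conclude that
\[
\hat\delta_0-\delta_0=\E_n\phi^\delta+o_p(r_n)=O_p(r_n).
\]

\textbf{Step 3 (The APE).}
We have
\[
\hat\beta_0-\beta_0=(\E_n[S_h\beta]-\beta_0)+\E_n[S_hX^{-1}\varepsilon]-\E_n[S_hX^{-1}W](\hat\delta_0-\delta_0).
\]
The first term has variance $O(1/n)$ and mean $\E\{\beta\,\E[S_h-1\mid\alpha]\}$. By Proposition~\ref{p:bias}(i), the mean is $O(h^\kappa\cL(1/h))$. By Lemma~\ref{l:weights},
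\[
\E\|S_hX^{-1}\|^2\lesssim\E\big[\sigma^{-2}\I[\sigma>h/4]\big]\lesssim1/h .
\]
So the second term, which is centred, is $O_p((nh)^{-1/2})$, and $\E_n[S_hX^{-1}W]=\Xi_h+o_p(1)$. Proposition~\ref{p:bias}(ii) gives $\|\Xi_h\|\lesssim1$. Hence
\[
\hat\beta_0-\beta_0=\E_n\phi^\beta+o_p(r_n)=O_p(r_n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
The bandwidth conditions give $r_n\asymp(nh)^{-1/2}$ and $\E\phi=o((nh)^{-1/2})$. By the previous proof, the estimation error equals $(\E_n-\E)\phi+o_p((nh)^{-1/2})$.

From \eqref{eq:envelope} and Lemma~\ref{l:weights} we get $\E\|\phi\|^4=O(h^{-3})$, while $\Var(e'\phi)\asymp1/h$. The Lyapunov ratio is therefore $O(1/(nh))$, and the central limit theorem applies. The same moment bound gives $\E_n(e'\phi)^2/\Var(e'\phi)\to_p1$. Finally, $\hat\phi-\phi$ is a finite sum of variables with second moments $O(1/h)$, multiplied by $o_p(1)$ factors common to all units. Hence $\E_n\|\hat\phi-\phi\|^2=o_p(1/h)$, and Slutsky's lemma completes the proof.
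\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
\textbf{Step 1 (The design).}
Let $z_t^0=(t,t^2,\dots,t^{k-1},1)'$. At this history $X$ has rank $p-1$. Its right null vector is $(1,0,\dots,0,-1)'$, and its left null vector has entries $(-1)^t\binom k{t-1}$. Let $f_t^0$ be a smooth density supported in a small ball around $z_t^0$ and positive at its centre. By Lemma~\ref{l:rank}, $f^0=\prod_tf_t^0$ satisfies Condition~\ref{c:rank}.

All functions below are considered near the support of $f^0$. Since $\nabla d\ne0$ there, the event $\{|d|\le u\}$ has probability $\asymp u$ for small $u$.

\textbf{Step 2 (Eliminating $r$ coordinates).}
Split $z_t=(z_t^a,z_t^b)\in\R^r\times\R^\kappa$. For $t=1,\dots,\kappa+1$, define $c_{t0},\dots,c_{tr}$ and $y_t\in\R^\kappa$ by
\[
\sum_{j=0}^rc_{tj}\,(1,z^a_{t+j},z^b_{t+j})=(1,0,y_t).
\]
At $z^0$, the $c_{tj}$ are the Lagrange weights at zero for the nodes $t,\dots,t+r$, and they are nonzero. So $y_t$ is a smooth function of the single window $(z_t,\dots,z_{t+r})$. For $r=0$ it is $z_t$.

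Replace row $t+r$ of $X$ by $(1,0,y_t')$ for each $t$. This multiplies $X$ by an invertible triangular matrix. The matrix $(z_1^a,\dots,z_r^a)$ is also invertible. Let $V$ be the $\kappa\times\kappa$ matrix with rows $(y_{t+1}-y_t)'$. Then $\operatorname{rank}X=r+1+\operatorname{rank}V$, and $d$ equals $\det V$ times a smooth nonvanishing function.

Write $V=(V_2,V_1)$, where $V_1$ is the last column. At $z^0$ we have $V_1=0$, so $V_2$ has full column rank. Let $\Gamma=\det(V_2'V_2)^{1/2}$, with $\Gamma=1$ if $\kappa=1$. The distance $\varrho$ from $V_1$ to the span of $V_2$ is $|\det V|/\Gamma$. Hence $\varrho^2=\Lambda d^2$ with $\Lambda$ smooth and positive.

\textbf{Step 3 (Two norm bounds).}
Let $\varphi$ be smooth, positive on $(-1,1)$ and zero elsewhere. Put $\eta(x)=\int_{\R^{\kappa-1}}\varphi(x+\|v\|^2)\,dv$, which is $\varphi(x)$ if $\kappa=1$. Scale $\varphi$ so that $\int_0^1\eta=2$. For $u>0$,
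\begin{equation}\label{eq:eta}
\eta(\varrho^2/u^2)=u^{1-\kappa}\,\Gamma\int_{\R^{\kappa-1}}\varphi\big(\|V_1+V_2v\|^2/u^2\big)\,dv .
\end{equation}
For $u\le1$, only bounded $v$ contribute.

The function $e^{i\xi'(V_1+V_2v)/u}$ is a product of unimodular functions of the single variables $y_t$, so it is an order-$r$ product. By Fourier inversion, any fixed $C_c^\infty$ function of $(V_1+V_2v)/u$ has norm $\|\cdot\|_*\lesssim1$, uniformly in $v$ and $u$. Moreover, $\det V$ is the last entry of $\adj(V)(V_1+V_2v)$. Multiplying the integrand in \eqref{eq:eta} by $\det V$ therefore gives $u$ times a finite sum of such functions with smooth coefficients. Consequently
\begin{equation}\label{eq:norms}
\|\eta(\varrho^2/u^2)\|_*\lesssim u^{1-\kappa},\qquad\|d\,\eta(\varrho^2/u^2)\|_*\lesssim u^{2-\kappa},\qquad0<u\le1 .
\end{equation}
For $u\ge1$, both functions have uniformly bounded derivatives and hence bounded norms. In what follows, $h=n^{-1/(2\kappa+1)}$ and $c_1>0$ is a small constant.

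\textbf{Step 4 (The APE).}
Let $e_T$ be the last unit vector of $\R^T$. Take $\delta=0$ and
\[
B=c_1h^{\kappa-1}\eta(\varrho^2/h^2)\,X^*e_T .
\]
By \eqref{eq:norms}, $\|B\|_*\le c_0$. Since $XX^*=dI$ and $B$ vanishes unless $|d|\lesssim h$,
\[
\int\|XB\|^2f^0\lesssim c_1^2h^{2\kappa-2}\cdot h^2\cdot h=c_1^2/n .
\]
The first and last entries of $X^*e_T$ are nonzero at $z^0$, so they keep their signs on the support. The corresponding entries of $\int Bf^0$ therefore have absolute value $\gtrsim c_1h^\kappa$. This covers the intercept and the last slope, and relabelling the regressors covers the other slopes.

\textbf{Step 5 (The time effects).}
Let $\delta$ be $c_1h^\kappa$ times any coordinate vector, and put
\[
\Upsilon=\int_h^\infty\eta(\varrho^2/u^2)\,u^{-3}\,du,\qquad B=-\Lambda\,d\,\Upsilon\,W^*\delta .
\]
By \eqref{eq:norms}, $\|d\,\Upsilon\|_*\lesssim1+\int_h^1u^{-1-\kappa}du\lesssim h^{-\kappa}$, so $\|B\|_*\le c_0$. A change of variables gives $\varrho^2\Upsilon=\frac12\int_0^{\varrho^2/h^2}\eta$. This lies in $[0,1]$ and equals one for $\varrho\ge h$. Since $XB+W\delta=(1-\varrho^2\Upsilon)W\delta$,
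\[
\int\|XB+W\delta\|^2f^0\lesssim c_1^2h^{2\kappa+1}=c_1^2/n .
\]
Also $n\|\delta\|^4\to0$, because $4\kappa>2\kappa+1$.

\textbf{Step 6 (Conclusion).}
In either case, Lemma~\ref{l:realise} gives two laws in $\mathcal P_r(L)$ with the same regressor density and with $nH^2\le1/4$, provided $c_1$ is small and $n$ is large. The total variation distance between their $n$-fold products is then at most $1/2$. Their values of $\tau$ differ by $\gtrsim c_1h^\kappa$. Under one of the two laws, any estimator must err by half of this difference with probability at least $1/4$.
\end{proof}
\end{appendices}

\begin{thebibliography}{99}
\bibitem[Altonji and Matzkin(2005)]{AM} Altonji, J. G. and R. L. Matzkin (2005). Cross section and panel data estimators for nonseparable models with endogenous regressors. \emph{Econometrica} 73, 1053--1102.
\bibitem[Arkhangelsky and Imbens(2022)]{AI} Arkhangelsky, D. and G. W. Imbens (2022). Doubly robust identification for causal panel data models. \emph{Econometrics Journal} 25, 649--674.
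\bibitem[Barron(1993)]{Ba} Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory} 39, 930--945.
\bibitem[Botosaru and Powell(2026)]{BP} Botosaru, I. and J. L. Powell (2026). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.
\bibitem[Caracciolo et al.(2013)]{CSS} Caracciolo, S., A. D. Sokal and A. Sportiello (2013). Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. \emph{Advances in Applied Mathematics} 50, 474--594.
\bibitem[Chamberlain(1992)]{Ch} Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60, 567--596.
\bibitem[Chen et al.(2026)]{CJR} Chen, Y., H. Jin and Y. Ren (2026). Local polynomial estimation in irregular correlated random coefficient panel data models. arXiv:2610.32846.
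\bibitem[Cohen et al.(2023)]{CPZ} Cohen, A., C. Pohoata and D. Zakharov (2023). A new upper bound for the Heilbronn triangle problem. arXiv:2305.18253.
\bibitem[Drury(1984)]{Dr} Drury, S. W. (1984). Generalizations of Riesz potentials and $L^p$ estimates for certain $k$-plane transforms. \emph{Illinois Journal of Mathematics} 28, 495--512.
\bibitem[Golse et al.(1988)]{GLPS} Golse, F., P.-L. Lions, B. Perthame and R. Sentis (1988). Regularity of the moments of the solution of a transport equation. \emph{Journal of Functional Analysis} 76, 110--125.
\bibitem[Graham and Powell(2012)]{GP} Graham, B. S. and J. L. Powell (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80, 2105--2152.
\bibitem[Guth et al.(2019)]{GSW} Guth, L., N. Solomon and H. Wang (2019). Incidence estimates for well spaced tubes. \emph{Geometric and Functional Analysis} 29, 1844--1863.
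\bibitem[Natterer(1986)]{Nat} Natterer, F. (1986). \emph{The Mathematics of Computerized Tomography}. Teubner and Wiley.
\bibitem[\'Olafsson et al.(2006)]{OOR} \'Olafsson, G., E. Ournycheva and B. Rubin (2006). Higher-rank wavelet transforms, ridgelet transforms, and Radon transforms on the space of matrices. \emph{Applied and Computational Harmonic Analysis} 21, 182--203.
\bibitem[Pesaran and Yang(2026)]{PY} Pesaran, M. H. and L. Yang (2026). Estimation of average effects in short $T$ heterogeneous panels. arXiv:2310.11680.
\bibitem[Roth(1972)]{Roth} Roth, K. F. (1972). On a problem of Heilbronn, II. \emph{Proceedings of the London Mathematical Society} 25, 193--212.
\bibitem[Sasaki and Ura(2026)]{SU} Sasaki, Y. and T. Ura (2026). Slow movers in panel data. \emph{Econometric Theory}, doi:10.1017/S0266466625100157.
\end{thebibliography}

\end{document}
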